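\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Solutions Does the Bellman Equation Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a continuous state space, the value function need not be the only solution of the Bellman equation.
For the linear-quadratic regulator in dimension $n$, You, Molu and Abraham proposed the lower bound $\binom{2n}{n}$ on the number of solutions, using a quadratic ansatz.
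We remove the ansatz and determine \textbf{all} solutions, in discrete and continuous time, for every discount factor and with no growth condition.
They correspond bijectively, through a Moreau envelope, to lower semicontinuous eigenfunctions of a single linear flow.
There is always a continuum of solutions.
Among those vanishing at the origin, the number that can be told apart at accuracy $\eps$ on the unit ball is $\exp\Theta(\eps^{-n/2})$ in discrete time and, for $n\ge2$, $\exp\Theta(\eps^{-(n-1)/2})$ in continuous time.
Up to additive constants, \textbf{every} solution other than the value function makes the closed loop diverge from a half-space of initial states.
We also characterize the differentiable solutions and, under explicit spectral conditions, count them.
The smooth ones vanishing at the origin then number at most $2^n$, which corrects the binomial count.
\end{abstract}

\section{Introduction}\label{sec:intro}

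Value-based reinforcement learning fits a function to the Bellman equation, or to the Hamilton--Jacobi--Bellman (HJB) equation in continuous time, and then acts greedily.
This is justified when the value function is the only solution.
\citet{you2025} showed that uniqueness fails in a way that matters for learning, already for the linear-quadratic regulator (LQR).
Their main result states that a controllable and observable system with diagonalizable Hamiltonian matrix has at least $\binom{2n}{n}$ solutions $x^\top Px$, of which one stabilizes the system.

\emph{A neural network is not confined to quadratic forms, so two questions remain.}

\textbf{The Solution Set:}
Which functions solve the equation?
The quadratic ones were classified by \citet{willems1971}.
For undiscounted problems, \citet{akian2006,akian2009} represent all solutions of the dynamic programming equation over an abstract boundary of the state space.
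They compute this boundary for the regulator $\dot x=u$ with cost $\|x\|^2+\|u\|^2$.
We know of no explicit description for a general regulator, with or without discount.

\textbf{The Solution Count:}
How many solutions are there in each smoothness class, and can a non-quadratic one stabilize the system?
Even the quadratic count needs repair.
The number $\binom{2n}{n}$ enumerates choices of eigenvectors, and such a choice need not produce a real symmetric $P$.
For $A=0$, $B=R=I_2$ and $Q=\operatorname{diag}(1,4)$, all the hypotheses above hold, yet the Riccati equation $P^2=Q$ has four solutions and $\binom42=6$.

We answer both questions under the controllability and observability assumptions of \citet{you2025}.
Let $P_+$ and $P_-$ be the stabilizing and antistabilizing Riccati solutions, let $\Phi_t$ be the closed-loop flow of $P_-$, and let $\gamma\in(0,1]$ be the discount per unit time.
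Then the solutions are exactly the functions
\[
\V(x)=x^\top P_-x+\min_{z\in\R^n}\big[(x-z)^\top(P_+-P_-)(x-z)+\phi(z)\big],
\qquad \gamma^t\phi(\Phi_tz)=\phi(z),
\]
with $\phi$ proper and lower semicontinuous. In continuous time, solutions are understood in the viscosity sense.

The contributions of this paper are the following.
\begin{enumerate}
\item A bijective description of all solutions (Theorem~\ref{thm:main}) and of all their greedy trajectories (Theorem~\ref{thm:greedy}). Only the value function can be stabilizing (Corollary~\ref{cor:one}).
\item Matching upper and lower bounds on the logarithm of the number of $\eps$-distinguishable solutions (Theorem~\ref{thm:count}).
\item A proof that a solution is differentiable exactly when $\phi$ is convex, a rigidity theorem for $C^2$ solutions (Theorem~\ref{thm:reg}), and a count of both classes in terms of the closed-loop spectrum (Theorem~\ref{thm:C1}).
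\end{enumerate}

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:solutions} contains the main results.
Section~\ref{sec:failure} exhibits unstable solutions that a bounded training domain cannot detect, and Section~\ref{sec:remedy} gives conditions that exclude unstable solutions.
Section~\ref{sec:related} compares our results with earlier work.

\section{Background}\label{sec:background}

This section sets up a notation that covers both time domains and recalls the Riccati theory we need.

\subsection{Problem Setting}

We consider $\dot x_t=Ax_t+Bu_t$ or $x_{t+1}=Ax_t+Bu_t$, with $x\in\R^n$, $u\in\R^m$ and running cost
\[
l(x,u)=x^\top Qx+u^\top Ru,\qquad Q\succeq0,\quad R\succ0 .
\]
The cost at time $t$ has weight $\gamma^t=e^{-\rho t}$, where $\rho\ge0$.
Throughout, $(A,B)$ is controllable and $(Q,A)$ is observable.
In discrete time $A$ is invertible, as the Hamiltonian matrix of \citet{you2025} also requires.
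In continuous time, controls are locally square integrable.
In discrete time, $t$ is an integer and $\int_0^t\cdots ds$ means $\sum_{s=0}^{t-1}$.
We write $\|u\|_R^2=u^\top Ru$, and we set
\[
\sigma=1\ \text{ in continuous time},\qquad \sigma=0\ \text{ in discrete time}.
\]

\subsection{Bellman Equation}

The equations under study are
\begin{align}
\V(x)&=\inf_u\big[l(x,u)+\gamma\V(Ax+Bu)\big],\label{eq:bellman}\\
\rho\V(x)&=\min_u\big[l(x,u)+\nabla\V(x)^\top(Ax+Bu)\big].\label{eq:hjb}
\end{align}

\begin{definition}
In discrete time, a \emph{solution} is any function $\V:\R^n\to\R$ satisfying \eqref{eq:bellman}.
In continuous time, it is a continuous viscosity solution of \eqref{eq:hjb}: for $g\in C^1$, the relation \eqref{eq:hjb} with $\nabla g$ in place of $\nabla\V$ holds with $\le$ at local maxima of $\V-g$ and with $\ge$ at local minima.
A solution is \emph{normalized} if $\V(0)=0$.
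It is \emph{spurious} if its difference from the value function $\V^*$ is not constant.
\end{definition}

A $C^1$ function is a viscosity solution exactly when it satisfies \eqref{eq:hjb} at every point.
When $\gamma=1$, normalization only removes an additive constant.
A trajectory is \emph{greedy} for $\V$ if
\[
\V(x_0)=\int_0^t\gamma^sl(x_s,u_s)\,ds+\gamma^t\V(x_t)\qquad\text{for all }t\ge0 .
\]
In discrete time this says that each $u_t$ attains the infimum in \eqref{eq:bellman}.
For a $C^1$ solution of \eqref{eq:hjb} it says that $u_t=-\frac12R^{-1}B^\top\nabla\V(x_t)$ for almost every $t$.

\subsection{The Two Extremal Riccati Solutions}

The next lemma collects classical facts \citep{willems1971,lancaster1995}.

\begin{lemma}\label{lem:riccati}
There are symmetric matrices $P_-\prec0\prec P_+$, gains $K_\pm$ and weights $R_\pm\succ0$, with $R_\pm=R$ in continuous time, such that $\V^*(x)=x^\top P_+x$ and, along every trajectory,
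\begin{equation}\label{eq:square}
\int_0^t\gamma^sl(x_s,u_s)\,ds+\gamma^tx_t^\top P_\pm x_t-x_0^\top P_\pm x_0=\int_0^t\gamma^s\|u_s+K_\pm x_s\|_{R_\pm}^2\,ds .
\end{equation}
The flows $\Psi_t$ of $F_+=A-BK_+$ and $\Phi_t$ of $F_-=A-BK_-$ are invertible, and $\gamma^{t/2}\Psi_t\to0$ exponentially as $t\to\infty$.
For the inner product $\ip{x}{y}=x^\top(P_+-P_-)y$,
\begin{equation}\label{eq:dual}
\gamma^t\ip{\Phi_tz}{\Psi_ty}=\ip{z}{y}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

From now on, $|\cdot|$, distances, balls, operator norms and orthogonality refer to this inner product.
Some results assume that the optimal policy is stabilizing:
\begin{equation}\tag{S}\label{eq:S}
\Psi_t\to0,\quad\text{or equivalently, by \eqref{eq:dual},}\quad \gamma^{-t}\Phi_{-t}\to0\qquad(t\to\infty).
\end{equation}
This is automatic when $\gamma=1$.

We use $v=u+K_-x$ as the control variable, so that the system matrices become $(F_-,B)$.
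Put $L=K_+-K_-$ and $\En_t(v)=\int_0^t\gamma^s\|v_s\|_{R_-}^2ds$.
For any $z$, the curve $y_s=x_s-\Phi_sz$ is a trajectory with the same control $v$ as $x_s$.
Subtracting the two identities \eqref{eq:square} along $y_s$ gives
\begin{equation}\label{eq:key}
\En_t(v)+\gamma^t|x_t-\Phi_tz|^2=|x_0-z|^2+\int_0^t\gamma^s\|v_s+Ly_s\|_{R_+}^2\,ds .
\end{equation}
The last integral vanishes exactly for the feedback $v=-Ly$, under which $y_s=\Psi_sy_0$.
From \eqref{eq:dual}, and from \eqref{eq:key} with $x_0=0$ and $v=0$, we obtain
\begin{equation}\label{eq:expand}
\gamma^{-t/2}\Phi_{-t}\to0\ \text{ exponentially as }t\to\infty,\qquad \gamma^t|\Phi_tz|^2\ge|z|^2\ \text{ for }t\ge0 .
\end{equation}

Finally, let $q_t(y)$ be the least energy $\En_t$ needed to steer $y$ to $0$ in time $t$.
By controllability, $q_t$ is a quadratic form for $t\ge n$, and it is nonincreasing in $t$.
By \eqref{eq:key},
\begin{equation}\label{eq:q}
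|y|^2\le q_{t+n}(y)\le|y|^2+\gamma^tq_n(\Psi_ty)\longrightarrow|y|^2\qquad(t\to\infty),
\end{equation}
where the upper bound comes from using $v=-Ly$ until time $t$.

\section{On the Full Solution Set of the Bellman Equation}\label{sec:solutions}

We first describe all solutions and their closed loops. We then count them, and finally restrict to differentiable ones.
For any function $\V$ we write $W(x)=\V(x)-x^\top P_-x$.

\subsection{Solutions to the Linear Control Problem}

\begin{definition}
A \emph{profile} is a lower semicontinuous function $\phi:\R^n\to(-\infty,+\infty]$, not identically $+\infty$, such that $\gamma^t\phi(\Phi_tz)=\phi(z)$ for all $z$ and all $t$, positive or negative.
\end{definition}

For example, let $Z$ be a nonempty closed set with $\Phi_tZ=Z$ for all $t$.
Its indicator $\iota_Z$, equal to $0$ on $Z$ and $+\infty$ elsewhere, is a profile.
Every profile is finite at the origin, because $\phi(0)\le\liminf_{t\to\infty}\phi(\Phi_{-t}z)=\liminf_{t\to\infty}\gamma^t\phi(z)$.

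We assume nothing about growth at infinity. The next lemma shows that controllability supplies the only bound needed.

\begin{lemma}\label{lem:dp}
If $\V$ is a solution, then $W$ is continuous and
\begin{equation}\label{eq:dp}
W(x)=\inf_v\big[\En_t(v)+\gamma^tW(x_t)\big]\qquad(x_0=x,\ t>0).
\end{equation}
Moreover, for each $\eta>0$ there is $C_\eta$ with $W(x)\ge-C_\eta-\eta|x|^2$ for all $x$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{theorem}\label{thm:main}
In either time domain and for every $\gamma\in(0,1]$, the formula
\begin{equation}\label{eq:rep}
\V(x)=x^\top P_-x+\min_{z\in\R^n}\big[\,|x-z|^2+\phi(z)\big]
\end{equation}
defines a \textbf{bijection} from profiles onto solutions. Its inverse is
\begin{equation}\label{eq:inv}
\phi(z)=\lim_{t\to\infty}\gamma^tW(\Phi_tz).
\end{equation}
The solution is normalized if and only if $\phi\ge0$ and $\phi(0)=0$. We call such profiles normalized as well.
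\end{theorem}

\begin{proof}
\emph{Step 1: every solution has the form \eqref{eq:rep}.}
Put $\phi_t(z)=\gamma^tW(\Phi_tz)$.
Taking $v=0$ in \eqref{eq:dp} shows that $\phi_t$ is nondecreasing in $t$.
Hence the limit $\phi$ in \eqref{eq:inv} exists, is lower semicontinuous, and satisfies $\gamma^t\phi(\Phi_tz)=\phi(z)$.
A control steers $x$ to $\Phi_tz$ exactly when it steers $x-z$ to $0$, so \eqref{eq:dp} reads
\begin{equation}\label{eq:conv}
W(x)=\inf_z\big[q_t(x-z)+\phi_t(z)\big]\qquad(t\ge n).
\end{equation}
Letting $t\to\infty$ and using \eqref{eq:q} gives $W(x)\le|x-z|^2+\phi(z)$ for every $z$.

For the opposite inequality, \eqref{eq:q} and \eqref{eq:conv} provide points $z_t$ with $|x-z_t|^2+\phi_t(z_t)\le W(x)+1/t$.
Since $\phi_t\ge W\ge-C-\frac12|\cdot|^2$, these points are bounded. Let $z$ be a limit point as $t\to\infty$.
For fixed $s$ we have $\phi_s\le\phi_t$ when $t\ge s$, so $|x-z|^2+\phi_s(z)\le W(x)$ by continuity.
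Letting $s\to\infty$ proves \eqref{eq:rep} and shows that $\phi\not\equiv+\infty$.

\emph{Step 2: every profile gives a solution.}
By lower semicontinuity, $\phi\ge-C$ on the unit ball for some $C\ge0$.
For $|z|>1$, let $k$ be the least positive integer with $|\Phi_{-k}z|\le1$.
Then $|\Phi_{1-k}|\,|z|>1$, so
\[
\phi(z)=\gamma^{-k}\phi(\Phi_{-k}z)\ge-C\gamma^{-k}|\Phi_{1-k}|^2|z|^2 .
\]
As $|z|\to\infty$ we have $k\to\infty$, and \eqref{eq:expand} yields $\phi(z)\ge-o(|z|^2)$.
Thus the minimum $W(x)$ in \eqref{eq:rep} is finite and is attained on a nonempty compact set $J(x)$.
The function $|x|^2-W(x)$ is a finite supremum of affine functions, so it is convex and continuous.

Add $\gamma^t\phi(\Phi_tz)=\phi(z)$ to \eqref{eq:key}:
\begin{equation}\label{eq:key2}
\En_t(v)+\gamma^t\big[|x_t-\Phi_tz|^2+\phi(\Phi_tz)\big]=|x-z|^2+\phi(z)+\int_0^t\gamma^s\|v_s+Ly_s\|_{R_+}^2\,ds .
\end{equation}
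Minimizing both sides over $z$ and $v$ gives \eqref{eq:dp}.
The infimum is attained, for all $t$ at once, by $z\in J(x)$ and $v_s=-L\Psi_s(x-z)$.
By \eqref{eq:square}, therefore,
\[
\V(x)\le\int_0^t\gamma^sl(x_s,u_s)\,ds+\gamma^t\V(x_t)
\]
for every control, with equality for the control just described.
In discrete time, the case $t=1$ is \eqref{eq:bellman}.
In continuous time, let $g\in C^1$ with $g(x)=\V(x)$.
If $\V\le g$ near $x$, use constant controls and replace $\V$ by $g$.
If $\V\ge g$ near $x$, do the same with the optimal control, which is smooth.
Dividing by $t$ and letting $t\downarrow0$ gives the two viscosity inequalities.

\emph{Step 3: the solution determines the profile.}
If $\V$ is given by \eqref{eq:rep}, then
\[
\gamma^tW(\Phi_tz)=\min_w\big[\gamma^t|\Phi_t(z-w)|^2+\phi(w)\big]\le\phi(z).
\]
Suppose the left side has a finite limit $a$.
By \eqref{eq:expand} and the lower bound on $\phi$, the minimizers $w_t$ tend to $z$.
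Hence $\phi(z)\le\liminf\phi(w_t)\le a$. This proves \eqref{eq:inv}.

\emph{Step 4: normalization.}
If $\phi\ge0=\phi(0)$, then $W(0)=0$.
Conversely, if $W(0)=0$, then $\phi(0)=0$ by \eqref{eq:inv}, and
$0\le\gamma^{-t}\big[|\Phi_{-t}z|^2+\phi(\Phi_{-t}z)\big]\to\phi(z)$.
\end{proof}

Step 2 shows that $\V^*-\V=|x|^2-W$ is convex.
Every solution of \eqref{eq:hjb} is therefore differentiable, with zero residual, almost everywhere.
A temporal-difference loss sampled from a density vanishes on all of them.

\subsection{Behavior of the Closed-Loop System}

A greedy policy selects a point $z$ and then uses the optimal gain to track the reference $\Phi_tz$.

\begin{theorem}\label{thm:greedy}
Let $\V$ be a solution and let $J(x)$ be the set of minimizers in \eqref{eq:rep}.
The greedy trajectories starting at $x$ are exactly the curves
\begin{equation}\label{eq:traj}
x_t=\Phi_tz+\Psi_t(x-z),\qquad z\in J(x).
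\end{equation}
Along such a curve, $\Phi_tz\in J(x_t)$. If $z\ne0$, then $|x_t|\to\infty$ exponentially.
\end{theorem}
\begin{proof}
By \eqref{eq:square}, a trajectory is greedy if and only if $W(x)=\En_t(v)+\gamma^tW(x_t)$ for all $t$.
For $z\in J(x)$ and $v=-Ly$, both sides of \eqref{eq:key2} equal $W(x)$.
Comparing with \eqref{eq:dp} shows that \eqref{eq:traj} is greedy and that $\Phi_tz\in J(x_t)$.

Conversely, take a greedy trajectory and a time $t$, and choose $z^t$ with $\Phi_tz^t\in J(x_t)$.
For $z=z^t$ the left side of \eqref{eq:key2} equals $W(x)$.
Hence $z^t\in J(x)$ and the integral vanishes, so \eqref{eq:traj} holds up to time $t$ with $z=z^t$.
Since $J(x)$ is compact, a limit point of the $z^t$ works for all times.

Finally, if $z\neq0$, then $\gamma^{t/2}|\Phi_tz|$ grows exponentially by \eqref{eq:expand}, while $\gamma^{t/2}\Psi_t\to0$.
\end{proof}

\begin{corollary}\label{cor:one}
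For every spurious solution there is an open half-space of initial states from which all greedy trajectories diverge exponentially.
Thus \textbf{exactly one} normalized solution is stabilizing if \eqref{eq:S} holds, namely $\V^*$, and none is stabilizing otherwise.
\end{corollary}
\begin{proof}
If $\phi$ is finite only at $0$, then $\V=\V^*+\phi(0)$.
Otherwise choose $z\ne0$ with $\phi(z)<\infty$.
On the half-space $2\ip{x}{z}>|z|^2+\phi(z)-\phi(0)$ we have $0\notin J(x)$, and Theorem~\ref{thm:greedy} applies.
\end{proof}

\subsection{The Number of Solutions}

Let $N(\eps)$ be the largest number of normalized solutions of which any two differ by more than $\eps$ somewhere on the unit ball.
We write $\asymp$ for equality up to positive constant factors as $\eps\to0$.
The constants depend on $(A,B,Q,R,\gamma)$.

\begin{theorem}\label{thm:count}
There is always a continuum of normalized solutions. If $n>\sigma$, then
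\[
\log N(\eps)\asymp\eps^{-(n-\sigma)/2}.
\]
\end{theorem}

\begin{proof}
Fix $z_0\ne0$ and $\kappa\ge0$. By \eqref{eq:expand}, the orbit of $z_0$ tends to $0$ in the past and to infinity in the future. Hence
\begin{equation}\label{eq:orbit}
\phi(0)=0,\qquad\phi(\Phi_tz_0)=\kappa\gamma^{-t},\qquad\phi=+\infty\ \text{ elsewhere}
\end{equation}
is a normalized profile. Different values of $\kappa$ give different solutions.

\emph{Lower bound.}
Let $\mathcal A=\{\frac12\le|z|\le1\}$.
Choose $t_0$ such that $|\Phi_tz|\notin[\frac14,2]$ whenever $z\in\mathcal A$ and $|t|>t_0$.
Put $C_0=\max_{|t|\le t_0}|\Phi_t|$, and let $0<\delta<\frac14$.
For $z\in\mathcal A$, the set $\{\Phi_tz:|t|\le t_0\}$ is a curve of bounded length or a set of boundedly many points.
Its closed $C_0\delta$-neighborhood therefore has volume $O(\delta^{n-\sigma})$.
So we can choose $z_1,\dots,z_M\in\mathcal A$ with $M\ge c\,\delta^{-(n-\sigma)}$, each outside the neighborhoods belonging to its predecessors.

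For $j>i$ and $|t|\le t_0$ we have $|z_j-\Phi_{-t}z_i|>C_0\delta$, and hence also $|\Phi_tz_j-z_i|>\delta$.
Thus each $z_i$ is at distance at least $\delta$ from $0$ and from the full orbit of every other $z_j$.
For $I\subseteq\{1,\dots,M\}$, let $Z_I$ consist of $0$ and the orbits of the $z_i$ with $i\in I$.
The profile $\iota_{Z_I}$ gives $W_I=\dist(\cdot,Z_I)^2$.
At $z_i$, this function vanishes if $i\in I$ and is at least $\delta^2$ otherwise.
With $\delta=2\sqrt\eps$ we get $N(\eps)\ge2^M$.

\emph{Upper bound.}
We use the theorem of \citet{bronshtein1976}: the convex functions on a fixed cube in $\R^k$, $k\ge1$, with a fixed bound and a fixed Lipschitz constant, can be covered by $\exp O(\eps^{-k/2})$ sup-norm balls of radius $\eps$.
For a normalized solution, $|x|^2-W(x)$ is convex and lies between $0$ and $|x|^2$ on $\R^n$.
These functions are therefore uniformly bounded and uniformly Lipschitz on a cube $\mathcal C$ containing the unit ball.
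This settles discrete time.

In continuous time, apply the same theorem on each of the $2n$ faces of $\mathcal C$.
It then suffices to show that any two normalized solutions satisfy
\begin{equation}\label{eq:max}
\max_{\mathcal C}|\widetilde W-W|=\max_{\partial\mathcal C}|\widetilde W-W| .
\end{equation}
Let $x\in\mathcal C$, and let $z$ be a minimizer for $W(x)$.
If $z=0$, then $\widetilde W(x)\le|x|^2=W(x)$.
Otherwise the curve \eqref{eq:traj} meets $\partial\mathcal C$ at some time $t\ge0$.
Put $\beta=\gamma^t|\Psi_t(x-z)|^2-|x-z|^2$. By \eqref{eq:dual} and \eqref{eq:expand}, for every $w$,
\[
\gamma^t|x_t-\Phi_tw|^2-|x-w|^2=\beta+\gamma^t|\Phi_t(z-w)|^2-|z-w|^2\ge\beta,
\]
with equality at $w=z$.
Hence $\gamma^t\widetilde W(x_t)\ge\widetilde W(x)+\beta$ and $\gamma^tW(x_t)\le W(x)+\beta$.
It follows that $(\widetilde W-W)(x)\le\gamma^t(\widetilde W-W)(x_t)$.
Exchanging the two solutions proves \eqref{eq:max}.
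\end{proof}

The upper bound applies to the functions $\min_z[|x-z|^2+\phi(z)]$ for any linear flow on a Euclidean space that satisfies \eqref{eq:expand}.
One defines $\Psi_t$ by \eqref{eq:dual}, and the proof is unchanged. We use this in the proof of Theorem~\ref{thm:C1}.

\subsection{The Differentiable Case}

Smoothness of a solution can be read from its profile.

\begin{theorem}\label{thm:reg}
Let $\V$ be a solution with profile $\phi$.
\begin{enumerate}
\item[(a)] $\V$ is differentiable on $\R^n$ if and only if $\phi$ is convex. In that case $\nabla\V$ is globally Lipschitz.
\item[(b)] $\V$ is a quadratic form if and only if $\phi=\iota_E$ for an $F_-$-invariant subspace $E\subseteq\R^n$.
\item[(c)] Assume \eqref{eq:S}. If $\V$ is normalized, differentiable on $\R^n$ and $C^2$ near the origin, then $\V$ is a quadratic form.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

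Part (b) recovers the classification of \citet{willems1971} and \citet{coppel1974}.

To count differentiable solutions, define the \emph{rate} of an eigenvalue $\mu$ of $F_-$ as $\operatorname{Re}\mu$ in continuous time and $\log|\mu|$ in discrete time.
By \eqref{eq:dual}, these eigenvalues are $\rho-\lambda$, respectively $1/(\gamma\lambda)$, where $\lambda$ runs over the eigenvalues of the optimal closed loop $F_+$.
Condition \eqref{eq:S} says that all rates exceed $\rho$.
Let $b$ be the number of eigenvalues of $F_-$ when each conjugate pair is counted once.
Let $d$ be the number of eigenvalues, counting both members of a pair, whose rate is at most that of the largest positive real eigenvalue.
Set $d=0$ if there is no positive real eigenvalue.
Define $N_1(\eps)$ like $N(\eps)$, using only $C^1$ solutions.

\begin{theorem}\label{thm:C1}
Assume \eqref{eq:S}. Suppose the eigenvalues of $F_-$ are simple, and the largest positive real one, if it exists, shares its rate with no other eigenvalue.
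Then there are exactly $2^b\le2^n$ normalized $C^2$ solutions.
The normalized $C^1$ solutions number exactly $2^b$ if $d=0$ and exactly $2^{b+1}$ if $d=1$.
If $d\ge2$, they form a continuum and
\[
\log N_1(\eps)\asymp\eps^{-(d-\sigma)/2}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

Both extremes occur in the plane, in continuous time and without discount.
The double integrator with $Q=I_2$ and $R=1$ has optimal poles $(-\sqrt3\pm i)/2$, so it has exactly two normalized $C^1$ solutions.
The example in Section~\ref{sec:intro} has $F_-=\operatorname{diag}(1,2)$.
It has four normalized $C^2$ solutions, while $\log N_1(\eps)\asymp\eps^{-1/2}$.

\paragraph{Effect of Discounting}
For quadratic forms, a discount in continuous time only shifts $A$ by a multiple of the identity \citep[Theorem~1]{you2025}.
Outside that class it has a further effect.
Suppose $F_-e=\mu e$ with $|e|=1$ and $0<\rho<\mu$, and put $\alpha=\rho/\mu$.
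For $\kappa>0$, define a profile by $\phi(re)=-\kappa r^\alpha$ for $r\ge0$ and $\phi=+\infty$ off this ray.
The minimizer $re$ in \eqref{eq:rep} is determined by
\[
\ip{x}{e}=r-\tfrac12\kappa\alpha r^{\alpha-1}.
\]
The right side is a nonaffine analytic diffeomorphism from $(0,\infty)$ onto $\R$.
We obtain a continuum of real-analytic, non-quadratic solutions, all with $\V(0)<0$.
So the normalization in Theorem~\ref{thm:reg}(c) cannot be dropped.

\section{A Failure Mode That a Bounded Domain Cannot Reveal}\label{sec:failure}

\citet{you2025} train a network on the undiscounted continuous-time problem with $A=B=Q=R=I_2$.
There $P_\pm=(1\pm\sqrt2)I$ and $F_-=\sqrt2I$, so profiles are constant on open rays.
The normalized solutions thus correspond to the lower semicontinuous functions from the circle to $[0,\infty]$.
A convex normalized profile satisfies $\phi(z)=\phi(z/2)\le\phi(z)/2$, so it is the indicator of a closed convex cone.
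The negative quadrant, for instance, gives the classical solution
\[
\V(x)=(1-\sqrt2)\|x\|_2^2+2\sqrt2\,\|\mathrm{ReLU}(x)\|_2^2 .
\]
It equals $\V^*$ on the positive quadrant, and its closed loop diverges from every other state.
Nonsmooth solutions can agree with $\V^*$ on any bounded set.

\begin{theorem}\label{thm:hidden}
Assume \eqref{eq:S}. For every $r>0$, a continuum of spurious solutions coincide with $\V^*$ on the ball $|x|\le r$.
\end{theorem}
\begin{proof}
Take the profile \eqref{eq:orbit} with $|z_0|=2r$, and let $z=\Phi_tz_0$.
For $t\ge0$, \eqref{eq:expand} gives $|z|\ge2r$.
For $t<0$, \eqref{eq:S} gives $\gamma^t|z|\le C$ with $C$ independent of $t$, so $\phi(z)\ge\kappa|z|/C$.
Hence, for every $\kappa\ge2rC$, all $z$ and all $|x|\le r$,
\[
|z|^2+\phi(z)\ge2r|z|\ge2\ip{x}{z}.
\]
This says that $0\in J(x)$, so $\V(x)=\V^*(x)$.
\end{proof}

\section{What Can Be Done}\label{sec:remedy}

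\citet{you2025} propose a positive-definite architecture and justify it by a Lyapunov argument for the undiscounted HJB equation.
The classification shows how much positivity is needed in the linear case, including discounted problems and discrete time.

\subsection{Approach 1: A Bound at Infinity}

\begin{theorem}\label{thm:infinity}
A solution is spurious if and only if $\liminf_{|x|\to\infty}(\V(x)-x^\top P_-x)/|x|^2=0$.
In particular, a solution that is bounded below is not spurious.
\end{theorem}
\begin{proof}
If $\V-\V^*$ is constant, the ratio tends to $1$.
Otherwise choose $z\ne0$ with $\phi(z)<\infty$.
Then $W(\Phi_tz)\le\gamma^{-t}\phi(z)=o(|\Phi_tz|^2)$ by \eqref{eq:expand}, so the lower limit is at most $0$.
By Lemma~\ref{lem:dp} it is at least $0$.
Since $P_-\prec0$, we also get $\V(\Phi_tz)\to-\infty$.
\end{proof}

\subsection{Approach 2: Positivity Near the Equilibrium}

\begin{theorem}\label{thm:local}
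Assume \eqref{eq:S}. There is $\theta>0$ such that every normalized solution with $\V\ge0$ on a ball $|x|\le r$, $r>0$, equals $\V^*$ on the ball $|x|\le\theta r$.
If $\V$ is also differentiable on $\R^n$, then $\V=\V^*$ everywhere.
\end{theorem}
\begin{proof}
For $|z|\le r$ we have $\phi(z)\ge W(z)\ge-z^\top P_-z\ge c|z|^2$.
Given $0<|z|\le r$, let $k\ge0$ be the last integer with $|\Phi_kz|\le r$.
Then $|\Phi_kz|\ge r/|\Phi_1|$, and \eqref{eq:S} gives
\[
\phi(z)=\gamma^k\phi(\Phi_kz)\ge\frac{cr}{|\Phi_1|}\,\gamma^k|\Phi_kz|\ge c'r|z| ,
\]
where $c,c'>0$ depend only on the system.
With $2\theta=\min(c',1)$ we get $|z|^2+\phi(z)\ge2\theta r|z|$ for all $z$. Hence $0\in J(x)$ for $|x|\le\theta r$.

If $\V$ is differentiable, then $\phi$ is convex, so $\phi(z)\ge c'r|z|$ on all of $\R^n$.
For $z\neq0$ this gives $\phi(z)=\gamma^t\phi(\Phi_tz)\ge c'r\gamma^t|\Phi_tz|\to\infty$. Thus $\phi=\iota_{\{0\}}$.
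\end{proof}

Theorem~\ref{thm:hidden} shows that the last conclusion fails without differentiability.

\section{Related Work}\label{sec:related}

\paragraph{Solution Sets of Bellman Equations}
The extremal solutions $P_\pm$, the gap $P_+-P_-$ and the description of quadratic solutions by invariant subspaces are due to \citet{willems1971} and \citet{coppel1974}; see also \citet{lancaster1995}.
\citet{you2025} connected this multiplicity to failures of value learning, and their count is the starting point of this paper.

The closest work on non-quadratic solutions is that of \citet{akian2006,akian2009}.
They represent every fixed point of an undiscounted dynamic programming operator over a max-plus Martin boundary, so for $\gamma=1$ the existence of an abstract representation is theirs.
For $A=0$ and $B=Q=R=I$ they compute the boundary and find non-quadratic solutions that send the state to infinity.
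In our notation these have $\phi$ equal to the indicator of a ray.
\citet{ishii2007} give related formulas for viscosity solutions with coercive convex Hamiltonians.
Theorem~\ref{thm:main} is explicit and bijective for every system satisfying our standing assumptions.
It covers discounting, which destroys max-plus linearity, and viscosity solutions for underactuated systems, whose Hamiltonians are not coercive.
To our knowledge, Theorems~\ref{thm:count}, \ref{thm:reg}(a,c) and~\ref{thm:C1} have no counterpart in these works.
Multiple solutions are also studied by \citet{kaise2006} in risk-sensitive control and by \citet{hosoya2024} in growth models.

\paragraph{Selecting the Value Function}
Uniqueness among nonnegative or bounded-below solutions is known in considerable generality \citep{bardi1997,bertsekas2015}.
The last sentence of Theorem~\ref{thm:infinity} is a result of that kind; what the theorem adds is the exact threshold.
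Recent numerical work fixes the Hessian at the equilibrium \citep{hamzi2026} or derives error bounds from residuals \citep{liu2026}.

\paragraph{Techniques}
Formula \eqref{eq:rep} is an envelope in the sense of \citet{moreau1965}.
Expanding value functions in translated quadratics is the basis of max-plus numerical methods \citep{fleming2000}.
The proof of Theorem~\ref{thm:reg}(a) adapts the standard convex-analytic proof that Chebyshev sets are convex.
Semiconcavity was used to estimate the metric entropy of time-dependent Hamilton--Jacobi equations by \citet{ancona2014}.

\section{Conclusion}

The solutions of the linear-quadratic Bellman equation are the envelopes of profiles of the antistabilizing flow.
Convex profiles give the differentiable solutions, and indicators of subspaces give the quadratic ones.
Except in scalar continuous-time problems, the number of distinguishable solutions is exponential in $\eps^{-(n-\sigma)/2}$.
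In all cases only the value function can stabilize the system.

Our results concern exact, globally defined solutions for linear dynamics.
They do not say which solution a training algorithm approaches, and they do not cover nonlinear dynamics.
The counts of $C^1$ and $C^2$ solutions use the hypotheses of Theorem~\ref{thm:C1}; the classification and Theorem~\ref{thm:count} do not.

\appendix
\section{Additional Proofs}\label{app}

\paragraph{Proof of Lemma~\ref{lem:riccati}}
\begin{proof}
Multiplying $(x_t,u_t)$ by $\gamma^{t/2}$ replaces $(A,B)$ by $(A-\frac\rho2I,B)$ or by $(\sqrt\gamma A,\sqrt\gamma B)$.
This preserves the standing assumptions, so we may take $\gamma=1$.

The standard LQR theorem \citep{lancaster1995} gives $\V^*=x^\top P_+x$ with $P_+\succ0$, an exponentially stable $F_+$, and \eqref{eq:square} for the sign $+$.
Here $R_+=R$ in continuous time.
In discrete time $R_+=R+B^\top P_+B$, and $F_+=(I+BR^{-1}B^\top P_+)^{-1}A$ is invertible.
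Define
\[
G=BR_+^{-1}B^\top,\qquad\Gamma=\int_0^\infty\Psi_sG\Psi_s^\top ds,\qquad\Delta=\Gamma^{-1},\qquad P_-=P_+-\Delta ,
\]
where $\Gamma\succ0$ by controllability. Let $w=u+K_+x$.

In continuous time, $F_+\Gamma+\Gamma F_+^\top+G=0$. With $L=R^{-1}B^\top\Delta$, this gives
\[
\|w\|_R^2-\tfrac{d}{dt}|x|^2=\|w-Lx\|_R^2,\qquad F_-:=F_++BL=-\Gamma F_+^\top\Delta .
\]
In discrete time, $\Gamma=F_+\Gamma F_+^\top+G$. With $x'=F_+x+Bw$, this gives
\[
\|w\|_{R_+}^2+|x|^2-|x'|^2=\|w-R_+^{-1}B^\top\Delta x'\|_{R_+}^2+|x-\Gamma F_+^\top\Delta x'|^2 .
\]
Put $F_-=(\Gamma F_+^\top\Delta)^{-1}$ and $L=R_+^{-1}B^\top\Delta F_-$.
Then $F_++BL=(F_+\Gamma F_+^\top+G)\Delta F_-=F_-$.
The displayed quadratic form in $(x,w)$ is therefore nonnegative and vanishes exactly when $w=Lx$.
So it equals $\|w-Lx\|_{R_-}^2$ for some $R_-\succ0$.

In both cases we obtain \eqref{eq:square} for the sign $-$, with $K_-=K_+-L$.
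We also obtain $\Phi_t=\Gamma\Psi_{-t}^\top\Delta$, which is \eqref{eq:dual}.
Finally, \eqref{eq:square} along $x_s=\Phi_sx$, $s\le0$, gives
\[
-x^\top P_-x=\int_{-\infty}^0l(x_s,-K_-x_s)\,ds\ge0 .
\]
If this vanishes, then $u_s=0$ and $Qx_s=0$ for all $s<0$, so $x=0$ by observability.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:dp}}
\begin{proof}
The lower bound follows from the inequality $\le$ in \eqref{eq:dp} alone.
Indeed, steering $0$ to $y$ in time $t\ge n$ gives
\[
W(y)\ge\gamma^{-t}W(0)-\gamma^{-t}q_n(\Phi_{-t}y).
\]
By \eqref{eq:expand}, the last quadratic form is at most $\eta|y|^2$ when $t$ is large.

In discrete time, \eqref{eq:dp} follows from \eqref{eq:square} by iterating \eqref{eq:bellman}.
Its restatement \eqref{eq:conv} shows that $W-q_n$ is a finite infimum of affine functions, hence continuous.

In continuous time, the differentiated form of \eqref{eq:square} shows that $W$ is a viscosity solution of
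\[
\rho W=H(x,\nabla W),\qquad H(x,p)=\min_v\big[\|v\|_R^2+p^\top(F_-x+Bv)\big]=p^\top F_-x-\tfrac14p^\top Gp ,
\]
where $G=BR^{-1}B^\top$. Fix $x$ and $T>0$.

\emph{The inequality $\le$.}
By density it suffices to treat a continuous control $v$, with trajectory $x_t$ starting at $x$.
For $k,\eps>0$, let
\[
\xi(t,y)=\Phi_{-t}(y-x_t),\qquad g=k|\xi|^2,\qquad\Theta(t,y)=\En_t(v)+\gamma^tW(y)-g(t,y)+\eps t .
\]
Let $(t_k,y_k)$ maximize $\Theta$ on the compact tube $\{0\le t\le T,\ |\xi|\le1\}$.
The maximum is at least $\Theta(0,x)=W(x)$, so $\xi(t_k,y_k)\to0$ as $k\to\infty$.
For large $k$ we therefore have $|\xi(t_k,y_k)|<1$, and the viscosity inequality gives $\rho W\le H(y_k,p)$ with $p=\gamma^{-t}\nabla_yg$.
Since $\partial_tg=-\nabla_yg^\top(F_-y+Bv_t)$, at this point
\[
\partial_t\Theta=\gamma^t\big[\|v_t\|_R^2+p^\top(F_-y+Bv_t)-\rho W(y)\big]+\eps>0 .
\]
Hence $t_k=T$.
Letting $k\to\infty$ and then $\eps\to0$ gives $W(x)\le\En_T(v)+\gamma^TW(x_T)$.
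The lower bound on $W$ is now available.

\emph{The inequality $\ge$.}
Let $\Gamma_t=\int_0^t\gamma^{-s}\Phi_{-s}G\Phi_{-s}^\top ds$.
By the minimum-energy formula, $q_T(y)=y^\top\Gamma_T^{-1}y$.
For $0<\eps\le1$, now let
\[
g(t,y)=(\Phi_{-t}y-x)^\top(\Gamma_t+\eps I)^{-1}(\Phi_{-t}y-x),\qquad\Theta(t,y)=\gamma^tW(y)+g(t,y)-\eps t .
\]
Direct differentiation gives $\partial_tg=\gamma^tH(y,p)$ with $p=-\gamma^{-t}\nabla_yg$.
Moreover $g\ge c|y|^2-C$ with $c>0$, uniformly in $t\in[0,T]$ and $\eps$.
By the lower bound on $W$, the function $\Theta$ attains its minimum on $[0,T]\times\R^n$.
The minimum is at most $\Theta(0,x)=W(x)$, so the minimizers $(t_\eps,y_\eps)$ are bounded independently of $\eps$.
At a minimizer, the viscosity inequality gives $\rho W\ge H(y_\eps,p)$, so $\partial_t\Theta\le-\eps$.
Hence $t_\eps=T$, and $\gamma^TW(y_\eps)+g(T,y_\eps)\le W(x)+\eps T$.
A limit point $y$ as $\eps\to0$ satisfies $q_T(x-\Phi_{-T}y)+\gamma^TW(y)\le W(x)$, as required.
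\end{proof}

\paragraph{Proof of Theorem~\ref{thm:reg}}
\begin{proof}
Gradients and convex conjugates are taken with respect to $\ip{\cdot}{\cdot}$.

(a) Suppose $\phi$ is convex.
By \citet{moreau1965}, $J$ is single-valued and $1$-Lipschitz, $\nabla W(x)=2(x-J(x))$, and
\begin{equation}\label{eq:subgrad}
\phi(z)\ge\phi(J(x))+2\ip{x-J(x)}{z-J(x)}\qquad\text{for all }x,z.
\end{equation}

Conversely, suppose $W$ is differentiable.
Let $f=\frac12(|\cdot|^2+\phi)$, so that $f^*=\frac12(|\cdot|^2-W)$ is differentiable.
We use \citet[Theorems~7.5, 23.4 and~23.5]{rockafellar1970}.
Let $z$ lie in the relative interior of the domain of $f^{**}$.
Then $f^{**}$ has a subgradient $x$ at $z$, and $z=\nabla f^*(x)$.
Every point of the nonempty set $J(x)$ is also a subgradient of $f^*$ at $x$.
So $J(x)=\{z\}$ and $f(z)=\ip xz-f^*(x)=f^{**}(z)$.

Any other point $z$ of the domain is a limit of relative interior points $z_k$ along a segment, and then $f(z)\le\liminf f(z_k)=f^{**}(z)$.
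Since $f^{**}\le f$, we conclude that $f=f^{**}$ is convex.
Therefore $2\gamma^{-t}f(\Phi_{-t}z)=\gamma^{-t}|\Phi_{-t}z|^2+\phi(z)$ is convex in $z$.
Letting $t\to\infty$ shows that $\phi$ is convex.

(b) If $\phi=\iota_E$, then $W=\dist(\cdot,E)^2$ is a quadratic form.
Conversely, let $W$ be a quadratic form. Then $\V$ is normalized, so $W\ge0$.
By \eqref{eq:inv}, $\sqrt\phi$ is a supremum of seminorms.
It is therefore finite exactly on a subspace $E$, which is invariant, and $\phi\le C|\cdot|^2$ on $E$.
For $z\in E$ we get $\phi(z)\le C\gamma^{-t}|\Phi_{-t}z|^2\to0$.

(c) The map $J(x)=x-\frac12\nabla W(x)$ is $C^1$ near $0$, and $J(0)=0$.
Let $T(x)=\Phi_1J(x)+\Psi_1(x-J(x))$ be the greedy time-one map.
By Theorem~\ref{thm:greedy}, the map $S(x)=(J(x),x-J(x))$ satisfies
\[
S\circ T=(\Phi_1\oplus\Psi_1)\circ S .
\]
Since $DS(0)$ is injective, every eigenvalue of $DT(0)$ is an eigenvalue of $\Phi_1$ or $\Psi_1$.
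By \eqref{eq:expand} and \eqref{eq:S}, $T$ is a local $C^1$ diffeomorphism with a hyperbolic fixed point at $0$.
The stable manifold theorem \citep[Section~6.2]{katok1995} provides $C^1$ manifolds $\mathcal M^s$ and $\mathcal M^u$ through $0$, with complementary tangent spaces $E^s$ and $E^u$ at $0$.
Points of $\mathcal M^s$ have forward orbits tending to $0$, and points of $\mathcal M^u$ have backward orbits tending to $0$.

For $y\in\mathcal M^s$, Theorem~\ref{thm:greedy} forces $J(y)=0$, so $\phi\ge2\ip{y}{\cdot}$ by \eqref{eq:subgrad}.
For $z\in\mathcal M^u$ with backward orbit $z_{-k}$, we have $z-J(z)=\Psi_k(z_{-k}-J(z_{-k}))\to0$.
So $J(z)=z$, and \eqref{eq:subgrad} gives $\phi(z)=\min\phi=0$.
Consequently
\[
\ip yz\le0\qquad\text{for all }y\in\mathcal M^s,\ z\in\mathcal M^u .
\]
For fixed $y$, the function $\ip y\cdot$ on $\mathcal M^u$ is thus maximal at $0$, so $y\perp E^u$.
By dimension, $\mathcal M^s$ is a neighborhood of $0$ in $(E^u)^\perp=E^s$.
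By symmetry, $\mathcal M^u$ is a neighborhood of $0$ in $E:=E^u$.

Near $0$ in $E$ we have $T=\Phi_1$, so $\Phi_1E=DT(0)E=E$.
By \eqref{eq:dual}, $\Psi_1E^\perp=E^\perp$.
The profile relation extends $\phi=0$ from $\mathcal M^u$ to $E$.
For $y\in E^\perp$ and large $k$ we have $\Psi_ky\in\mathcal M^s$, so for every $z$,
\[
\phi(z)=\gamma^k\phi(\Phi_kz)\ge2\gamma^k\ip{\Psi_ky}{\Phi_kz}=2\ip yz .
\]
Hence $\phi=+\infty$ off $E$. Thus $\phi=\iota_E$, and (b) applies.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:C1}}
Write $\R^n=X_0\oplus X_1$ with both summands invariant under $F_-$, where $X_0$ belongs to the $d$ eigenvalues in the definition of $d$.
On $X_1$ there is no positive real eigenvalue, and every rate exceeds all rates on $X_0$.
We first show that convexity leaves only finitely many choices on $X_1$.

\begin{lemma}\label{lem:split}
Under the hypotheses of Theorem~\ref{thm:C1}, the convex normalized profiles are exactly the functions
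\[
\phi(z_0+z_1)=\phi_0(z_0)+\iota_E(z_1)\qquad(z_0\in X_0,\ z_1\in X_1),
\]
where $\phi_0$ is a convex normalized profile on $X_0$ and $E\subseteq X_1$ is an invariant subspace.
\end{lemma}
\begin{proof}
Functions of this form are convex normalized profiles.
Conversely, given such a profile $\phi$, let
\[
\mathcal K=\{y\in X_1:\phi(ry)=0\text{ for all }r\ge0\},\qquad E=\mathcal K\cap(-\mathcal K).
\]
The set $\mathcal K$ is a closed convex invariant cone, and its image in $X_1/E$ is closed and pointed.
Choose $t>0$ such that $\Phi_t$ has no positive real eigenvalue on $X_1$: take $t=1$ in discrete time and $t$ small in continuous time.
By the Perron--Frobenius theorem for cones, an invertible linear map that preserves a nonzero closed pointed convex cone has a positive eigenvalue.
Hence $\mathcal K=E$.

For $y\in E$ and $0<\theta<1$, convexity gives $\phi((1-\theta)z+y)\le(1-\theta)\phi(z)$.
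Letting $\theta\to0$ gives $\phi(z+y)\le\phi(z)$.
As $E$ is a subspace, $\phi$ is invariant under translation by $E$.

Let $E'$ be the invariant complement of $E$ in $X_1$.
Suppose $\phi(z)<\infty$ for some $z=z_0+z'$ with $z_0\in X_0$ and $0\ne z'\in E'$.
Since $|\Phi_tz_0|=o(|\Phi_tz'|)$, the vectors $\Phi_tz/|\Phi_tz|$ have a limit point $y\in E'$ with $|y|=1$.
For $r\ge0$ and large $t$, convexity and \eqref{eq:S} give
\[
\phi\Big(\frac{r\,\Phi_tz}{|\Phi_tz|}\Big)\le\frac{r\,\phi(z)}{\gamma^t|\Phi_tz|}\longrightarrow0 .
\]
So $y\in\mathcal K=E$, a contradiction. Hence $\phi=+\infty$ off $X_0\oplus E$.
\end{proof}

We now prove Theorem~\ref{thm:C1}.

\begin{proof}
A real matrix with simple eigenvalues has exactly $2^b$ real invariant subspaces.
Theorem~\ref{thm:reg}(b,c) therefore gives the count of $C^2$ solutions.
By Theorem~\ref{thm:reg}(a), the normalized $C^1$ solutions correspond to the pairs $(\phi_0,E)$ of Lemma~\ref{lem:split}.
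This settles $d=0$.
For $d\ge1$, let $a>\rho$ be the rate of the largest positive real eigenvalue.

\emph{The case $d=1$.}
Convexity gives $\phi_0(e^az)\ge e^a\phi_0(z)$, whereas the profile relation gives $\phi_0(e^az)=e^\rho\phi_0(z)$.
So $\phi_0$ is the indicator of a closed invariant interval, which is $\{0\}$, one of the two half-lines, or the whole line.
There are $2^{b-1}$ choices of $E$, hence $2^{b+1}$ solutions.

\emph{Upper bound for $d\ge2$.}
Fix one of the finitely many subspaces $E$, and give $X_0$ the Euclidean norm $|z|_E=\dist(z,E)$.
Since $E$ is invariant, \eqref{eq:expand} holds on $X_0$ for this norm.
Write $x=x_0+e+x^\perp$ with $x_0\in X_0$, $e\in E$ and $x^\perp\perp X_0\oplus E$.
Then $|x_0|_E\le|x|$ and
\[
W(x)=|x^\perp|^2+\min_{z\in X_0}\big[|x_0-z|_E^2+\phi_0(z)\big].
\]
The upper bound of Theorem~\ref{thm:count}, applied in $(X_0,|\cdot|_E)$, gives $\log N_1(\eps)=O(\eps^{-(d-\sigma)/2})$.

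\emph{Lower bound for $d\ge2$.}
Take $E=\{0\}$.
Choose eigencoordinates $(\xi,w_1,\dots,w_k)$ on $X_0$, with $\xi\in\R$ and each $w_j$ in $\R$ or $\mathbb C$.
They are chosen so that $\Phi_t$ multiplies $\xi$ by $e^{at}$ and the modulus $r_j$ of $w_j$ by $e^{a_jt}$, where $\rho<a_j<a$.
Take $q\ge1$ so large that $p_j:=(qa+\rho)/a_j>q+1$ for all $j$. Define
\[
\psi=\sum_jr_j^{p_j}\xi^{-q}\quad\text{on }\{\xi>0\},\qquad\psi(0)=0,\qquad\psi=+\infty\ \text{ elsewhere}.
\]
This is a normalized profile, and it is $C^2$ on $\{\xi>0\}$.
For $r,\xi>0$, the Hessian of $r^p\xi^{-q}$ in $(r,\xi)$ has positive diagonal and determinant $pq(p-q-1)r^{2p-2}\xi^{-2q-2}>0$.
For a complex coordinate, the remaining angular direction contributes $pr^{p-2}\xi^{-q}>0$.
So the Hessian of $\psi$ is positive definite on $\Omega=\{\xi>0,\ \text{all }w_j\ne0\}$ and, by continuity, positive semidefinite on $\{\xi>0\}$.

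Fix a closed ball $\Sigma\subset\Omega$ of dimension $d-\sigma$, lying in $\{\xi=1\}$ in continuous time and in $\{1<\xi<e^a\}$ in discrete time.
Each orbit meets $\Sigma$ at most once.
Let $\beta\ge0$ be smooth with compact support in the relative interior of $\Sigma$.
Extend it by $\hat\beta(\Phi_tz)=\gamma^{-t}\beta(z)$ for $z\in\Sigma$, and by zero elsewhere.
Then $\hat\beta$ is smooth on $\{\xi>0\}$, and its first two derivatives at points of $\Sigma$ are $O(\|\beta\|_{C^2})$.

We claim that $\psi+\hat\beta$ is a convex normalized profile whenever $\|\beta\|_{C^2}$ is below a fixed positive threshold.
Its Hessian is positive definite on $\Sigma$ by compactness, and hence on all orbits through $\Sigma$ by the profile relation.
Near every other point of $\{\xi>0\}$ the function equals $\psi$.
So it is convex on that half-space.
It vanishes on the positive $\xi$-axis, so convexity along segments ending at the origin follows by approaching the origin along this axis.
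It is lower semicontinuous at points of $\{\xi\le0\}$, because it dominates $\psi$ and equals $\psi$ there.
This proves the claim and gives a continuum of $C^1$ solutions.

For small $\delta$, choose $M\ge c\,\delta^{-(d-\sigma)}$ disjoint balls of radius $\delta$ in the relative interior of $\Sigma$, with centers $z_i$.
Let $\chi\ge0$ be a smooth function supported in the unit ball, with $\chi(0)=1$.
For $I\subseteq\{1,\dots,M\}$, put
\[
\beta_I(z)=\kappa\delta^2\sum_{i\in I}\chi\Big(\frac{z-z_i}{\delta}\Big),\qquad\phi_I=\psi+\hat\beta_I .
\]
For a small $\kappa>0$ independent of $\delta$ and $I$, every $\phi_I$ is convex.
Suppose $i\in I\setminus I'$, and let $x=z_i+\frac12\nabla\phi_I(z_i)$, with the gradient taken in $(X_0,|\cdot|)$.
Then $z_i$ is the minimizer for $W_I(x)$, so
\[
W_I(x)-W_{I'}(x)\ge\phi_I(z_i)-\phi_{I'}(z_i)=\kappa\delta^2 .
\]
All these points $x$ lie in a ball about the origin whose radius $r$ is independent of $\delta$ and $I$.
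The map $\V\mapsto r^{-2}\V(r\,\cdot)$ preserves normalized $C^1$ solutions.
We therefore have $2^M$ such solutions, any two of which differ by at least $\kappa\delta^2/r^2$ somewhere on the unit ball.
Taking $\delta^2=2r^2\eps/\kappa$ completes the proof.
\end{proof}

\end{document}
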